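# Algebraic $\Sigma_k$-assignment problems: a dichotomy and an optimal approximation scheme

Claude

*Autonomous unpublished manuscript*

Over an ordered semiring with cancellative multiplication, the algebraic $\Sigma_k$-assignment problem is polynomial if the addition is max or min, and NP-hard otherwise. Over the positive reals it has a randomized approximation scheme whose running time is $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ times a polynomial. This exponent is optimal under the randomized exponential time hypothesis. The team order problem is shown to be NP-hard and to obey the same two bounds for relative error.

## 1. Introduction.

The $\Sigma_k$-assignment problem asks for a permutation minimizing the sum of the $k$ largest chosen costs. Dinic [7] reduced it to linear assignment problems by a threshold argument, which now has many applications (cf. [14]). Answering a question of Słomiński [16], Grygiel [8] joined it with the algebraic objectives of [3] by passing to an ordered semiring. There the objective is the $k$-th elementary symmetric polynomial of the chosen entries.

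The polynomial algorithm of [8] takes max as the addition. The formulation is much wider: it includes the positive reals with their ordinary operations. This work determines how far polynomial solvability extends, and what can be achieved beyond it. Throughout, $k$ is part of the input, numbers are written in binary, and $s$ is the input length.

- If the multiplication is cancellative, the problem is polynomial when the addition is max or min. In every other such semiring it is NP-hard (Theorem 3).
- Over the positive reals, both the minimum and the maximum can be found with relative error $\varepsilon$ in randomized time $2^{O(\log^2(1/\varepsilon))}s^{O(1)}$ (Theorem 1).
- Under the randomized exponential time hypothesis, $O$ cannot be replaced by $o$ in that exponent (Theorem 2).

A closely related problem is to order a team against given opponents so as to maximize the probability of winning at least $k$ games. Aziz, Gan, Lisowski and Pourmiri [1] give an approximation scheme with additive error, for probabilities bounded away from 0 and 1. They suspect that the problem is hard, but we know of no earlier proof. We show that it is NP-hard and that the two bounds above hold for relative error, with arbitrary probabilities. Under the same hypothesis we exclude a fully polynomial scheme even for additive error.

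Our algorithm builds on two known ideas. One is that few moments determine a sum of independent indicators approximately [5], [6]. The other is the use of exact-weight algorithms for nonlinear and stochastic objectives [2], [10], [11]. The lower bound of [6] concerns the size of covers of such distributions and does not restrict optimization algorithms. Our lower bound uses the grouping of variables from [13], together with a new construction of real-rooted polynomials.

Section 2 states the problems and classifies the semirings. Section 3 gives the algorithm. Section 4 constructs the polynomials, and section 5 derives the lower bounds and the dichotomy. A small example closes the paper.

## 2. Assignment problems

DEFINITION 1 (cf. [8]). An *ordered semiring* is a linearly ordered set $S$ with two commutative, associative operations $\oplus,\otimes$, each nondecreasing in its arguments, such that $\otimes$ distributes over $\oplus$. It is *cancellative* if $a\otimes c=b\otimes c$ implies $a=b$.

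For an $n\times n$ matrix $A=[a_{ij}]$ over $S$ and $1\le k\le n$, the algebraic $\Sigma_k$-assignment problem is to minimize

$$F_A(\pi)=\bigoplus_{|I|=k}\ \bigotimes_{i\in I}a_{i\pi(i)}$$

over all permutations $\pi$. We write $ab$ for $a\otimes b$, and $j\cdot u$ for the sum of $j$ copies of $u$.

**Proposition 1.** *In a cancellative ordered semiring, either $\oplus=\max$, or $\oplus=\min$, or the sequence $u,2\cdot u,3\cdot u,\dots$ is strictly monotone for every $u$.*

Proof. Each such sequence is monotone. Suppose $j\cdot u=(j+1)\cdot u$. Then $w=j\cdot u$ satisfies $w\oplus w=w$. Hence $w(a\oplus a)=wa$, and so $a\oplus a=a$ for every $a$.

Let $a\le b$ and $c=a\oplus b$, so that $a\le c\le b$. If $c^2\ge ab$, adding $bc$ to both sides gives $c^2\ge bc$, whence $c=b$. If $c^2\le ab$, adding $ac$ gives $c^2\le ac$, whence $c=a$. Thus every sum equals one of its terms.

Suppose finally that $a<b$, $a\oplus b=b$ and $c<d$, $c\oplus d=c$. Then $ac<bc<bd$ and $ac\oplus bc=bc\oplus bd=bc$. Monotonicity gives

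$$bc=ac\oplus bc\le ac\oplus bd\le bc\oplus bd=bc.$$

So $ac\oplus bd$ equals neither of its terms, a contradiction. ∎

The model for the third case is the semiring of positive reals. There we write $e_k(\pi)$ for $F_A(\pi)$ and consider three problems.

- **(MIN)** Minimize $e_k(\pi)$, for positive rational $a_{ij}$.
- **(MAX)** Maximize $e_k(\pi)$, for positive rational $a_{ij}$.
- **(TEAM)** The game $(i,j)$ is won with rational probability $p_{ij}\in[0,1]$, independently of the others. Maximize the probability of winning at least $k$ of the games $(i,\pi(i))$.

A solution has *relative error* $\varepsilon$ if its value differs from the optimum by at most $\varepsilon$ times the optimum. We take $0<\varepsilon\le1/2$. Two known facts will be used.

**(F1)** [4], [12]. Let an $n\times n$ matrix of integers in $[0,W]$ and a target be given. If some permutation has total weight equal to the target, a randomized algorithm finds one with probability at least $2/3$, in time polynomial in $n$ and $W$.

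**(F2)** [9], [15]. One-in-three satisfiability is NP-complete. Under the exponential time hypothesis (ETH) there is $c>0$ such that its instances with at most $N$ variables and $N$ clauses cannot be decided in time $O(2^{cN})$. The randomized ETH gives the same for randomized algorithms.

Below, $\oint$ denotes the mean over $z=e^{i\theta}$, $|\theta|\le\pi$. The norm $\|P\|$ of a polynomial or Laurent polynomial is the sum of the absolute values of its coefficients. Implied constants are absolute unless stated otherwise.

## 3. The algorithm

Attach to each cell $c=(i,j)$ a polynomial $q_c+p_cz$. It is $1+a_{ij}z$ in (MIN) and (MAX), and $1-p_{ij}+p_{ij}z$ in (TEAM). Put

$$P_\pi(z)=\prod_{c\in\pi}(q_c+p_cz)=\sum_j b_j(\pi)z^j .$$

The objectives are $b_k(\pi)$ and $\sum_{j\ge k}b_j(\pi)$. By Newton's inequalities the sequence $b_j(\pi)$ is log-concave, without internal zeros. Its nonzero terms lie in $[2^{-s_1},2^{s_1}]$ for a known integer $s_1=s^{O(1)}$.

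Fix a rational $t>0$, a perfect square $L\ge1$, and $\nu\in\{1,4,16,\dots\}$. With a large integer constant $C_0$ put

$$D=C_0L,\qquad \delta=2^{-3D},\qquad \rho=\min\bigl(2,\,6\sqrt{L/\nu}\bigr).$$

Let $u_c=p_ct/(q_c+p_ct)$. The *type* of $c$ is *low* if $u_c\le1/2$ and *high* otherwise. Put

$$x_c=\min(u_c,1-u_c),\qquad y_c=\rho x_c\le1,\qquad \mu(\pi)=\sum_{c\in\pi}x_c .$$

DEFINITION 2. The *signature* of a cell $c$ has the following coordinates:

1. the indicator that $c$ is high;
2. an integer within distance 1 of $(n/\delta)\ln(q_c+p_ct)$, shifted by a common constant to be nonnegative;
3. for each type, $\lfloor nx_c/\delta\rfloor$ and $\lfloor ny_c^2/\delta\rfloor$;
4. for each type and each $3\le j\le D$, $\lfloor y_c^j/\delta\rfloor$.

Coordinates belonging to the other type than that of $c$ are zero. The signature of a permutation is the sum of the signatures of its cells.

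**Proposition 2.** *Let $\nu\le1+\mu(\pi)<4\nu$, and let $\pi'$ have the same signature as $\pi$. Then for all $j$*

$$|b_j(\pi')-b_j(\pi)|\,t^j\le C\sqrt L\,2^{-L}\max_i b_i(\pi)t^i ,$$

*where $C$ is an absolute constant.*

Proof. The numbers $b_j(\pi)t^j/P_\pi(t)$ form the law of a sum $X$ of independent indicators with means $u_c$. With $\zeta=e^{i\theta}-1$ and $h$ the number of high cells, its characteristic function is

$$\varphi(\theta)=e^{ih\theta}\prod_{\rm low}(1+x_c\zeta)\prod_{\rm high}(1+x_c\bar\zeta).$$

Since $|1+x\zeta|^2=1-x(1-x)|\zeta|^2$, we have

$$|\varphi|\le e^{-\mu(\pi)|\zeta|^2/4}.\tag{1}$$

Primes will refer to $\pi'$. We have $\sum_{c\in\pi} y_c^2\le\rho^2\mu(\pi)/2\le72L$. Coordinates 3 then give $\sum_{c\in\pi'}y_c^2\le74L$.

Consider the cells of one type. For the two permutations the sums $\sum x_c$ differ by at most $\delta$, and so do the sums $\sum y_c^2$. For $j\ge3$, rounding $y^j$ down to a multiple of $\delta$ loses at most $\min(\delta,y^3)\le\delta^{1/3}y^2$. Hence the power sums $\sum y_c^j$, $2\le j\le D$, differ by at most $74L\,2^{-D}$.

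Let $G(w)=\prod(1+y_cw)e^{-y_cw}$, the product being over the cells of this type. The inequality $|(1+u)e^{-u}|\le e^{|u|^2/2}$ gives $|G(w)|,|G'(w)|\le e^{37L|w|^2}$. For $|w|\le1/2$,

$$\ln G(w)=\sum_{j\ge2}\frac{(-1)^{j-1}}{j}\Bigl(\sum y_c^j\Bigr)w^j ,$$

so $|\ln G-\ln G'|\le148L\,2^{-D}$ there. Thus $|G-G'|$ is at most $2^{O(L)-D}$ on $|w|=1/2$ and at most $2^{O(L)}$ on $|w|=2$. By Hadamard's three circles theorem it is at most $2^{O(L)-D/2}$ on $|w|\le1$.

Now $\prod(1+x_c\zeta)=e^{\zeta\sum x_c}G(\zeta/\rho)$ and $\operatorname{Re}\zeta\le0$, and similarly for $\bar\zeta$. Also $h=h'$. For large $C_0$ we get

$$|\varphi-\varphi'|\le2^{-L}\quad\text{whenever }|\zeta|\le\rho .$$

This arc has normalized length at most $\rho/2\le3\sqrt{L/\nu}$.

If the arc is not the whole circle, then $\nu>9L$, and $\mu(\pi),\mu(\pi')\ge\nu/2$. By (1), outside the arc both functions are bounded by $e^{-2L}e^{-\nu|\zeta|^2/16}$, whose mean is $O(e^{-2L}/\sqrt\nu)$. Fourier inversion therefore gives

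$$|\Pr(X=j)-\Pr(X'=j)|=O\bigl(\sqrt L\,2^{-L}/\sqrt\nu\bigr).$$

The variance of $X$ is less than $4\nu$, so $\max_i\Pr(X=i)\ge1/(12\sqrt\nu)$ by Chebyshev's inequality. Finally, coordinate 2 gives $|\ln P_\pi(t)-\ln P_{\pi'}(t)|\le2\delta$. The three estimates prove the claim. ∎

We encode the signature of a cell as one integer *weight*, in a mixed radix system. The six coordinates in 1–3 occupy the lowest positions, each with a radix exceeding $n$ times its largest value. Each coordinate in 4 has radix $74L/\delta+1$.

Let $\pi$ satisfy the hypothesis of Proposition 2, and let $\pi'$ have the same total weight. No carry occurs in the six lowest positions, so these coordinates agree. Hence $\sum y_c^2\le74L$ for both permutations, and no carry occurs in the other positions either. So the signatures agree.

For the values of $t$ used below, all weights are at most $W=2^{O(L^2)}s^{O(1)}$.

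**Step 1.** Put $\kappa=\varepsilon^2/9$. Take the least perfect square $L\ge1$ with $3C\sqrt L\,2^{-L}\le\kappa$.

**Step 2.** For every $t=(1+1/n)^i$ with $|i|\le2s_1n$, and every $\nu\le n+1$, compute the weights.

**Step 3.** For each of these weight matrices and each target $0,\dots,nW$, run (F1). Collect the permutations found.

**Step 4.** Evaluate the objective exactly on these permutations and return the best.

Let $\pi$ be optimal and fix $\tau\in[2^{-2s_1},2^{2s_1}]$. Some $t$ in Step 2 is within a factor $1+1/n$ of $\tau$, and $(1+1/n)^n<3$. So with probability at least $2/3$, Step 3 finds a permutation $\pi'$ with

$$|b_j(\pi')-b_j|\,\tau^j\le\kappa\max_i b_i\tau^i\quad\text{for all }j,\tag{2}$$

where $b_j=b_j(\pi)$.

For (MIN) and (MAX) take $\tau=b_{k-1}/b_k$. By log-concavity the maximum in (2) is attained at $i=k$. Hence $\pi'$ has relative error $\kappa$.

For (TEAM) we may assume that the optimum is positive. Let $i_0$ maximize $b_i$ over $i\ge k$. If it maximizes $b_i$ over all $i$, take $\tau=1$. Otherwise $b_i$ is decreasing from $i=k-1$ on, so $i_0=k$, and we take $\tau=b_{k-1}/b_k\ge1$. In both cases (2) gives

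$$|b_j(\pi')-b_j|\le\kappa b_{i_0}\quad\text{for }j\ge k.$$

Terms with $b_j\ge\sqrt\kappa\,b_{i_0}$ are thus approximated with relative error $\sqrt\kappa$. The other indices $j\ge k$ form at most two ranges, $k\le j\le j_0<i_0$ and $j\ge j_1>i_0$. For $l\ge0$, log-concavity gives

$$b_{j_0-l}\le\sqrt\kappa\,b_{i_0-l},\qquad b_{j_1+l}\le\sqrt\kappa\,b_{i_0+l}.$$

These ranges therefore carry at most a fraction $2\sqrt\kappa$ of the optimum. So $\pi'$ has relative error $3\sqrt\kappa=\varepsilon$, and we have proved the following theorem.

**THEOREM 1.** *For each of (MIN), (MAX) and (TEAM), the algorithm returns a permutation with relative error $\varepsilon$, with probability at least $2/3$, in time $2^{O(\log^2(1/\varepsilon))}s^{O(1)}$.*

## 4. Auxiliary polynomials

The lower bounds start from the following vector sum problem.

**(VS)** Given $g\ge2$ nonempty sets $V_1,\dots,V_g\subset\mathbb Z^d\cap[-B,B]^d$, with $B\ge2$, find $v_i\in V_i$ with $v_1+\dots+v_g=0$.

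We attach to each vector a real-rooted polynomial. The objective, evaluated on a product of these polynomials, will be nearly a constant plus a definite quadratic form in $\sum v_i$. Put $m=d+2$, $\beta_l=2+l/m$ and

$$Q_0(z)=\prod_{l=1}^m(1+\beta_lz)(1+z/\beta_l).$$

**Proposition 3.** *Let $E$ be a real polynomial of degree less than $2m$, with $E(0)=0$ and $\|E\|\le200^{-m}$. Then $Q_0+E=\prod_{j=1}^{2m}(1+\alpha_jz)$ with all $\alpha_j\in[1/4,4]$.*

Proof. Let $w_l=2+(l+\frac12)/m$ for $0\le l\le m$. Then

$$|Q_0(-w_l)|\ge\prod_j|\beta_j-w_l|\ge(2m)^{-m}\,l!\,(m-l)!\ge(4e)^{-m}>11^{-m},$$

whereas $|E(-w_l)|\le13^m\|E\|$. Since $Q_0(z)=z^{2m}Q_0(1/z)$, we also have $|Q_0(-1/w_l)|>143^{-m}$, whereas $|E(-1/w_l)|\le\|E\|$.

So $Q_0+E$ has the sign of $Q_0$ at all these points. The signs alternate along each of the two sequences. This gives $m$ roots in $[-7/2,-2]$ and $m$ roots in $[-1/2,-2/7]$. ∎

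Let $\sigma\in\{1,-1\}$. Let $Q,R,\chi$ be rational polynomials with $\|Q\|\ge1$ and $z^d$ dividing $\chi$. Let $\Lambda$ be a linear functional with $|\Lambda(P)|\le\|P\|$. For $v\in\mathbb Z^d$ define

$$T_v=\sum_{l=1}^d v_l(z^l+\sigma z^{-l}),\qquad \lambda_v=\frac{\Lambda(RQ^{g-1}\chi T_v)}{\Lambda(RQ^{g-1}\chi)},$$

$$\psi_v=\chi\,(T_v-\lambda_v),\qquad c_v=\frac{\Lambda(RQ^{g-2}\psi_v^2)}{2\Lambda(RQ^{g-1}\chi)} .$$

**Proposition 4.** *Suppose that an integer $U\ge3$ satisfies:*

(i) *$\|Q\|^g,\ \|R\|,\ \|\chi\|,\ 2dB\le U$;*

(ii) *$\Lambda(RQ^{g-1}\chi)\ge1/U$;*

(iii) *$\sigma\Lambda(RQ^{g-2}\psi_v^2)\ge1/U$ for all nonzero $v\in\mathbb Z^d$.*

*Put $\eta=U^{-30g}$, $\Gamma=\eta^2/U$ and $Q_v=Q+\eta\psi_v+\eta^2c_v\chi$. Then $\|Q_v-Q\|\le1/U$ for all $v\in\bigcup V_i$. For $v_i\in V_i$, the number*

$$\Delta=\sigma\Bigl(\Lambda\bigl(R\textstyle\prod_iQ_{v_i}\bigr)-\Lambda(RQ^g)\Bigr)$$

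*satisfies $|\Delta|\le\Gamma/8$ if $\sum v_i=0$, and $\Delta\ge3\Gamma/8$ otherwise.*

Proof. From (i) and (ii) we get $|\lambda_v|\le U^5$, $\|\psi_v\|\le U^7$ and $\|c_v\chi\|\le U^{18}$. This gives the first claim.

Expand $\Lambda(R\prod Q_{v_i})$ in powers of $\eta$. The linear term vanishes by the choice of $\lambda_v$. The map $v\mapsto\psi_v$ is linear, so the coefficient of $\eta^2$ is

$$\sum_i\tfrac12\Lambda(RQ^{g-2}\psi_{v_i}^2)+\sum_{i<j}\Lambda(RQ^{g-2}\psi_{v_i}\psi_{v_j})=\tfrac12\Lambda\bigl(RQ^{g-2}\psi_{v_1+\dots+v_g}^2\bigr).$$

The higher terms total at most $\eta^3U(3U^{18})^g\le\Gamma/8$. Now apply (iii). ∎

We use two choices of the data.

**First choice.** Take either sign $\sigma$, and put

$$r=5gm,\quad k=gm+r,\quad Q=Q_0,\quad R=(1+z)^{2r},\quad \chi=z^m(2-z-z^{-1}).$$

Let $\Lambda(P)$ be the coefficient of $z^k$ in $P$.

On the unit circle $z^{-m}Q$, $z^{-r}R$ and $z^{-m}\chi$ are nonnegative even functions of $\theta$. If $\sigma=1$, then $T_v-\lambda_v$ is real. If $\sigma=-1$, then $T_v$ is odd and purely imaginary, so $\lambda_v=0$.

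Hence the left sides of (ii) and (iii) equal $\oint|RQ^{g-1}\chi|$ and $\oint|RQ^{g-2}\psi_v^2|$. The mean of $|P|$ is at least the modulus of the leading coefficient of $P$. Here the leading coefficients are nonzero integers, so both means are at least 1.

We may therefore take $U\ge200^m$ with

$$\log U=\Theta(\log B+gm).\tag{3}$$

The polynomial $Q_v-Q$ has degree less than $2m$ and vanishes at 0 and at 1. By Proposition 3,

$$Q_v=\prod_{j=1}^{2m}(1+\alpha_{v,j}z),\qquad \alpha_{v,j}\in[1/4,4],\qquad Q_v(1)=Q(1).$$

**Second choice.** Take $\sigma=1$, $r=m^2$ and $k=r+2d+2$. Let $Y$ be the number of heads in $2r$ fair coin tosses. There is a rational constant $0<c_1\le1$ with $\Pr(Y=r+j)\ge c_1/m$ for $0\le j\le2m$. Put $\gamma=c_1/(24gm^2)$ and

$$Q(z)=Q_0(\gamma(z-1)),\qquad R=\Bigl(\frac{1+z}2\Bigr)^{2r},\qquad \chi=z^d(z-1).$$

Let $\Lambda(P)$ be the sum of the coefficients of $z^j$, $j\ge k$. Then $\Lambda((z-1)P)$ is the coefficient of $z^{k-1}$ in $P$.

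The polynomial $Q$ is the generating function of a sum of $2m$ indicators, each with mean at most $3\gamma$. Consequently $\|Q\|=\|R\|=1$, and

$$\Lambda(RQ^{g-1}\chi)\ge Q(0)^{g-1}\Pr(Y=r+d+1)\ge c_1/(2m).$$

On the circle, $|Q^{g-2}-1|\le6gm\gamma|z-1|\le|z-1|/4$ and $\operatorname{Re}(1-\bar z)=|z-1|^2/2$. Therefore

$$\begin{aligned}\Lambda(RQ^{g-2}\psi_v^2)&=\oint\cos^{2r}\tfrac\theta2\,(T_v-\lambda_v)^2\operatorname{Re}\bigl[Q^{g-2}(1-\bar z)\bigr]\\&\ge\tfrac14\oint\cos^{2r}\tfrac\theta2\,|z-1|^2(T_v-\lambda_v)^2 .\end{aligned}$$

For $v\ne0$, the function $T_v-\lambda_v$ is a polynomial in $\xi=2\cos\theta$, of degree at most $d$, with a nonzero integer leading coefficient.

Restrict the integral to $1/m\le\theta\le2/m$. There $\cos^{2r}(\theta/2)\ge1/4$ and $|z-1|^2=\Omega(m^{-2})$, and $\xi$ runs through an interval of length $\ell=\Theta(m^{-2})$. Delete the points within $\ell/(4d)$ of the real part of a root. At least half of the interval remains, and on it $|T_v-\lambda_v|\ge(\ell/4d)^d$. So the integral is at least $m^{-O(m)}$.

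We may therefore take $U\ge200^m(1+1/\gamma)^{2m}$ with

$$\log U=\Theta(\log B+m\log(gm)).\tag{4}$$

Written in the variable $w=\gamma(z-1)$, the polynomial $Q_v-Q$ satisfies the hypotheses of Proposition 3. Thus

$$Q_v=\prod_{j=1}^{2m}\bigl(1+\gamma\alpha_{v,j}(z-1)\bigr),\qquad \alpha_{v,j}\in[1/4,4].$$

## 5. Lower bounds

**Proposition 5.** *From an instance of (VS) one can construct instances of (MIN), (MAX) and (TEAM) in time polynomial in $g$, $d$, $\log B$ and $\sum|V_i|$. Put $\varepsilon=U^{-70g}$. If (VS) is solvable, a solution can be read off in polynomial time from:*

(a) *any permutation with relative error $\varepsilon$ for (MIN) or for (MAX), where $U$ is as in (3);*

(b) *any permutation with additive error $\varepsilon$ for (TEAM), where $U$ is as in (4).*

Proof. We describe a bipartite graph whose two sides are the rows and the columns. For each $i$ take one terminal row and one terminal column. Join them by internally disjoint paths of the same odd length, one for each $v\in V_i$. Add $2r$ isolated edges.

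A perfect matching of this graph contains all isolated edges. For each $i$ it uses the odd-numbered edges of exactly one path, and the even-numbered edges of the other paths. It therefore selects vectors $v_i\in V_i$. Call such permutations *regular*.

Let $n$ be the number of rows and put $H=nU^{100g}$. Assume that (VS) is solvable. We first use real entries and round them at the end.

*(MIN).* Use the first choice with $\sigma=1$, and paths with $4m-1$ edges. On the path of $v$, give the odd edges the entries $\alpha_{v,1},\dots,\alpha_{v,2m}$ and the even edges the entry $1/H$. Isolated edges get 1, and all other cells get $H^{k+1}$.

An irregular permutation has $e_k\ge H^2$. For a regular one, $e_k$ is the coefficient of $z^k$ in $R\prod Q_{v_i}\cdot(1+z/H)^{n'}$, for some $n'\le n$. Put

$$Z_0=\Bigl\|R\prod Q_{v_i}\Bigr\|=R(1)Q(1)^g\le U^2 .$$

Then $e_k$ exceeds $\Lambda(R\prod Q_{v_i})$ by at most $2Z_0n/H\le\Gamma/16$. The optimum is at most $2U^2$. By Proposition 4, every permutation which does not select a solution exceeds the optimum by at least $3\Gamma/16$. Its relative error is greater than $4\varepsilon$.

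*(MAX).* Use the first choice with $\sigma=-1$, and paths with $8m+1$ edges. Give each vertex $u$ a potential $\omega_u$:

- both ends of edge number $4j-1$ on the path of $v$ get $\sqrt{1+\alpha_{v,j}}$, for $1\le j\le2m$;
- both ends of an isolated edge get $\sqrt2$;
- all other vertices get $H$.

The entry of an edge $uu'$ is $\omega_u\omega_{u'}-1$. All other cells get 0.

A regular permutation contains the $2gm$ entries $\alpha_{v_i,j}$, then $2r$ entries 1, and $n'=n-2gm-2r$ entries of size at least $H-1$. We maximize $e_K$ with $K=k+n'$.

For any $\pi$, let $X_\pi$ be a sum of independent indicators with means $a/(1+a)$, where $a$ runs over its entries. Then

$$e_K(\pi)=Z(\pi)\Pr(X_\pi=K),\qquad Z(\pi)=\prod(1+a).$$

Put $\Omega=\prod_u\omega_u$. For regular $\pi$ we have $Z(\pi)=\Omega$. Since $Q_v(1)=Q(1)$,

$$\Bigl|\,e_K(\pi)/\Omega-\Lambda\bigl(R\textstyle\prod Q_{v_i}\bigr)/Z_0\Bigr|\le n/H .\tag{5}$$

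By Proposition 4, a regular permutation which does not select a solution has relative error greater than $4\varepsilon$.

Any permutation can be made to contain all isolated edges, by exchanges which discard only zero entries. Suppose that it is still irregular. It then uses a zero cell. Every potential is at least $\sqrt{5/4}$, so $Z(\pi)\le\frac45\Omega$. Moreover $X_\pi$ contains $2r$ fair coins. Hence

$$e_K(\pi)\le\tfrac45\,\Omega\, J(r),\qquad\text{where } J(r)=\binom{2r}{r}4^{-r}=\oint\cos^{2r}\tfrac\theta2 .$$

On the other hand $z^{-m}Q(z)/Q(1)\ge\cos^{2m}(\theta/2)$ on the circle, and $J(j+1)/J(j)=1-1/(2j+2)$. So

$$\Lambda(RQ^g)/Z_0\ge J(r+gm)\ge\Bigl(1-\frac{gm}{2r}\Bigr)J(r)=\tfrac9{10}J(r).$$

As $J(r)\ge1/(2r+1)\ge1/U$, inequality (5) and Proposition 4 show that the optimum exceeds $0.85\,\Omega J(r)$. So this irregular permutation also has relative error greater than $4\varepsilon$.

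*(TEAM).* Use the second choice, and paths with $4m-1$ edges. The winning probabilities are $1-\gamma\alpha_{v,j}$ on the odd edges of the path of $v$, and 1 on its even edges. They are $1/2$ on isolated edges and 0 elsewhere. The team must win at least $n-k+1$ games, so it fails when it loses at least $k$.

A regular permutation fails with probability $\Lambda(R\prod Q_{v_i})$. This is at most

$$\Pr(Y\ge k)+8gm\gamma\le\Pr(Y\ge k)+c_1/(3m).$$

As before, we may make any permutation contain the isolated edges. If it is then irregular, it contains a certain loss. It fails with probability at least

$$\Pr(Y\ge k-1)\ge\Pr(Y\ge k)+c_1/m .$$

Together with Proposition 4, this shows that after the exchanges a permutation which does not select a solution has additive error greater than $4\varepsilon$.

*Rounding.* The polynomials $Q_v$ are rational, and the proof of Proposition 3 isolates their roots. So all entries can be computed to any polynomial number of digits. The objectives are polynomials in the entries. Their Lipschitz constants on the relevant range, and the reciprocals of the gaps above, have polynomially many digits. We may thus round the entries to rationals of polynomial length, positive in (MIN) and (MAX). This can be done so finely that error $\varepsilon$ after rounding implies error less than $4\varepsilon$ before it. ∎

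Now take an instance of one-in-three satisfiability with at most $N$ variables and $N$ clauses. Split the variables into $g$ groups of size at most $\lceil N/g\rceil$.

For an assignment of the $i$-th group, record how many literals it makes true in each clause, subtracting 1 when $i=1$. Pack these numbers as digits in base 4 into $d$ integers, with at most $\lceil N/d\rceil$ digits each. The resulting vectors form $V_i$.

Summed over the groups, each digit lies in $\{-1,0,1,2\}$. So the vectors sum to zero exactly when every clause has one true literal. We obtain an instance of (VS) with

$$|V_i|\le2^{\lceil N/g\rceil},\qquad B=4^{\lceil N/d\rceil}.$$

With $g=N$ and $d=1$, Proposition 5 is a polynomial reduction. So all three problems are NP-hard.

Next let $g$ be a large constant. The constructed instances have length $2^{O(N/g)}N^{O(1)}$, up to a factor depending on $g$.

- For $d=\lceil\sqrt N\rceil$, formula (3) gives $\log^2(1/\varepsilon)=\Theta_g(N)$.
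- For $d=\lceil\sqrt{N/\log N}\rceil$, formula (4) gives $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)=\Theta_g(N)$.

Suppose that an algorithm runs in time $2^{o(\Phi)}s^{a}$, where $\Phi$ is the corresponding function of $\varepsilon$ and $a\ge1$ is fixed. It would decide our instance in time $2^{O(aN/g)+o(N)}$. For large $g$ this contradicts (F2).

The bound for relative error passes from (MAX) to (TEAM). Put $p_{ij}=\tau a_{ij}$, with $\tau$ so small that $n\tau\max a_{ij}\le\varepsilon$. The probability of at least $k$ wins then lies between $(1-\varepsilon)\tau^ke_k(\pi)$ and $\tau^ke_k(\pi)$.

Finally, any threshold in (TEAM) can be turned into a strict majority. Add $n+1-k$ isolated games of probability 1, and $k$ rows and $k$ columns of zeros. The team must then win $n+1$ of $2n+1$ games. Exchanges which discard only zero entries recover a permutation of the original instance with at least the same value. We have proved:

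**THEOREM 2.** *(MIN), (MAX) and (TEAM) are NP-hard. Under ETH:*

(a) *none of them can be solved with relative error $\varepsilon$ in time $2^{o(\log^2(1/\varepsilon))}s^{O(1)}$;*

(b) *(TEAM) cannot be solved with additive error $\varepsilon$ in time $2^{o(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))}s^{O(1)}$.*

*Under the randomized ETH, (a) and (b) hold for randomized algorithms. The statements on (TEAM) hold also when a strict majority of the games is required.*

We return to a cancellative ordered semiring $S$. Its multiplicative semigroup embeds in the ordered group of formal fractions, where $a/b\le c/d$ means $ad\le cb$. The Hungarian method works in this group.

If $\oplus=\max$, the theorem of [8] reduces the problem to $n^2$ linear assignment problems. If $\oplus=\min$, then $F_A(\pi)$ is the product of the $k$ smallest chosen entries. It suffices to find a cheapest matching with $k$ edges, by $k$ shortest augmentations, and to complete it arbitrarily.

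In the remaining case of Proposition 1, fix $u\in S$. Take an instance of (MIN) or (MAX) and clear denominators, obtaining positive integers $m_{ij}$. Put $a_{ij}=m_{ij}\cdot u$, which takes $O(\log m_{ij})$ additions. By distributivity $F_A(\pi)=e_k(\pi)\cdot u^k$, where $e_k$ refers to the integer matrix.

If $u<2\cdot u$, the multiples of $u^k$ increase strictly, and minimizing $F_A$ solves (MIN). If $u>2\cdot u$, they decrease strictly, and it solves (MAX). This gives the dichotomy.

**THEOREM 3.** *Let $S$ be a cancellative ordered semiring. If $\oplus$ is max or min, the algebraic $\Sigma_k$-assignment problem over $S$ is solvable with polynomially many operations and comparisons. Otherwise, for every $u\in S$, it is NP-hard already for matrices $[m_{ij}\cdot u]$ with positive integers $m_{ij}$ given in binary.*

REMARK. Theorem 3 says nothing about semirings without cancellation. For (TEAM) with additive error, a factor $\log\log(1/\varepsilon)$ remains between the exponents in Theorems 1 and 2.

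### Example

The mechanism of Proposition 4 can be seen already for $k=2$. Let $w_1,\dots,w_g$ be positive integers, and let $\eta>0$ be small compared with $1/(g\max w_i)$.

Take a matrix with $g$ diagonal blocks of order 2 and very large entries outside them. For $x_i=\eta w_i$ and for $x_i=-\eta w_i$, place on one of the two diagonals of block $i$ the two numbers with

$$\text{sum }\ 3+x_i,\qquad\text{product }\ \tfrac12(3+x_i)^2-3gx_i-\tfrac52 .$$

They are real and close to 1 and 2. A permutation within the blocks chooses the signs, and direct computation gives

$$e_2=\tfrac12(9g^2-5g)+\tfrac12(x_1+\dots+x_g)^2 .$$

After rounding as above, its minimum decides whether the $w_i$ can be split into two parts of equal sum. So (MIN) is NP-hard for $k=2$, whereas $k=1$ is the linear assignment problem.
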